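# Lower Bounds for the Number of Extreme Points of a Simplex or a Cube under Concave Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balder and Dinh extended the Berliocchi–Lasry theorem from affine to concave constraints. For a polytope cut by $m$ real-valued concave constraints, the extreme points lie on faces of dimension at most $m$, with at most one in the relative interior of each $m$-face. Affine constraints occupy few of these faces: on the $d$-simplex, a proportion at most $2^{-m}+o(1)$ as $d\to\infty$. We show that the concave theorem admits no such refinement. On a simplex or a cube of any dimension $d\ge m$, suitable concave polynomials occupy a proportion at least $c_m$ of the $m$-faces, where $\inf c_m>0$ and $c_m\to1/e$. This is optimal up to an absolute factor. If $d-m$ is fixed and $m\to\infty$, the proportion can be made to tend to $1$. The last section applies the result to extremum principles and moment problems.

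## 1. Introduction

An extreme point of a compact convex set $K$ cut by $m$ affine constraints is a convex combination of at most $m+1$ extreme points of $K$. Versions of this fact are due to Dubins [6], Berliocchi and Lasry [3] and Winkler [17]; see [8] for a recent account. Balder and Dinh [2] obtained the same conclusion for concave constraints and derived extremum principles from it. In finite dimensions the subject goes back to Ueing [14] and to Hillestad and Jacobsen [9], whose basic solutions underlie enumeration methods [4] and results on nonconvex moment problems [5].

The number $m+1$ cannot be lowered. For affine constraints, however, the theorem can be improved in another direction, because most $(m+1)$-tuples of extreme points of $K$ may be discarded. On a simplex of large dimension, McMullen's upper bound theorem [11] leaves a proportion of about $2^{-m}$ at most. Wagner and Welzl [16] proved a continuous form of this bound. The proof in [2] reduces the concave case to the affine one at each single extreme point, so one may ask whether a similar improvement holds for concave constraints.

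We prove that it does not. On simplices and cubes of every dimension $d\ge m$, a proportion of the $m$-faces bounded below by an absolute constant can be needed for one system of $m$ concave constraints. We know of no earlier construction with this property. Keller and Perles [10] treat a different counting problem for complements of unions of convex sets, that of isolated points. Section 2 collects the upper bounds, which are consequences of known results. The new lower bounds are Theorems 3 and 4 in Sec. 3, and Sec. 4 contains the applications.

A point of a set $A$, convex or not, is *extreme* if it lies in no open segment joining two distinct points of $A$. The set of these points is $\partial_eA$. We write co, ri and rb for convex hull, relative interior and relative boundary. Faces are nonempty, and a $k$-face is a face of dimension $k$. The $d$-simplex is denoted by $\Delta_d$, and $Q_d:=[0,1]^d$. Given functions $\Phi_1,\dots,\Phi_m$ on $K$, put

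$$G:=\{x\in K\mid \Phi_i(x)\le0,\ i=1,\dots,m\}.\tag{1}$$

The result under examination is the following.

**Theorem 1.** [2, Theorem 2] *Let $K$ be compact and convex in a locally convex Hausdorff space, and let $\Phi_1,\dots,\Phi_m$ be lower semicontinuous (l.s.c.) and concave on $K$. If every $-\Phi_i$ is subdifferentiable at every point of $G$, then every point of $\partial_eG$ lies in the convex hull of at most $m+1$ points of $\partial_eK$.*

## 2. Upper Bounds

Until Sec. 4.2, $K$ is a polytope in a Euclidean space and the $\Phi_i$ are real-valued, l.s.c. and concave. Thus $G$ is compact and $\partial_e(\operatorname{co}G)\subset\partial_eG$. For $x\in G$ let $I(x):=\{i\mid\Phi_i(x)=0\}$.

The first lemma is essentially known (compare [2, 9, 14]). We include its proof for completeness.

**Lemma 1.** *Let $F$ be a $k$-face of $K$ and $p\in\partial_eG\cap\operatorname{ri}F$.*

(i) *$|I(p)|\ge k$. In particular, $k\le m$.*

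(ii) *If $p'\in G\cap F$ and $I(p')\supset I(p)$, then $p'=p$.*

(iii) *If $k=m$, then $p$ is a limit of points $x\in F$ with $\Phi_i(x)<0$ for all $i$.*

*Proof.* Let $V$ be the linear space parallel to $F$. The restrictions of the $\Phi_i$ to $\operatorname{ri}F$ are continuous. For $i\in I(p)$ choose a linear form $a_i$ on $V$ with $\Phi_i(x)\le a_i(x-p)$ on $F$. If all these forms vanish at $w\in V$, then $p\pm tw\in G$ for small $t$, so $w=0$. This proves (i).

If $k=m$, it follows that all $m$ constraints are active and that the $a_i$ form a basis of the dual of $V$. Choose $w$ with $a_i(w)=-1$ for all $i$. The points $p+tw$, $t\downarrow0$, give (iii).

For (ii), let $x:=p+t(p-p')$ with $t>0$ small. Then $x\in\operatorname{ri}F$, and $p$ is a convex combination of $x$ and $p'$ with positive weights. We have $\Phi_i(x)\le0$ by concavity for $i\in I(p)$, and by continuity for the other $i$. Hence $x\in G$, and the extremality of $p$ forces $p'=p$. ■

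By (ii), the relative interior of a face contains at most $2^m$ points of $\partial_eG$. So $\operatorname{co}G$ is a polytope if $G\neq\emptyset$. By (i) and (ii), the relative interior of an $m$-face contains at most one point of $\partial_eG$.

We say that a face $F$ is *occupied* by $G$ if $\operatorname{ri}F$ contains a vertex of $\operatorname{co}G$. For $1\le m\le\dim K$, let $\pi(G)$ be the proportion of the $m$-faces of $K$ that are occupied by $G$.

**Theorem 2.** *Let $\Phi_1,\dots,\Phi_m$ be affine, $1\le m\le d$ and $s:=d-m$.*

(i) *If $K=\Delta_d$, then*
$$\pi(G)\le 2\binom{m+1+\lfloor s/2\rfloor}{m+1}\Big/\binom{d+1}{m+1}\le2^{-m}\Big(1+\frac{m+1}{d+1}\Big)^{m+1}.$$

(ii) *If $K=Q_d$, then $\pi(G)\le(s+1)^{-1/2}$.*

*Proof.* We may assume that some $m$-face is occupied. Let $F$ be any such face and $p\in\operatorname{ri}F$ its vertex of $G$. By the proof of Lemma 1, the map $\Phi:=(\Phi_1,\dots,\Phi_m)$ vanishes at $p$ and sends the affine hull of $F$ bijectively onto $\mathbb R^m$.

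(i) All these points $p$ are vertices of $P:=K\cap\Phi^{-1}(0)$. A point of $\operatorname{ri}K$ near $p$ can be moved into $\Phi^{-1}(0)$ by a small vector parallel to $F$, without leaving $\operatorname{ri}K$. So $P$ has dimension $s$, and it has at most $n:=d+1$ facets. For $s\ge2$, the upper bound theorem [11] states that such a polytope has at most
$$\binom{n-\lceil s/2\rceil}{\lfloor s/2\rfloor}+\binom{n-\lfloor s/2\rfloor-1}{\lceil s/2\rceil-1}\le2\binom{m+1+\lfloor s/2\rfloor}{m+1}$$
vertices. The last bound is trivial for $s\le1$. The second inequality in (i) follows from
$$\prod_{j=1}^{m+1}\frac{j+s/2}{j+s}\le\Big(\frac{m+1+s/2}{d+1}\Big)^{m+1}.$$

(ii) Write $\Phi(x)=Mx-b$ and fix a set $J$ of $m-1$ coordinates. The $m$-faces whose free coordinates include $J$ correspond to the edges of the cube on the other $n:=s+1$ coordinates.

Suppose one of these faces is occupied. Then the columns of $M$ indexed by $J$ span a hyperplane of $\mathbb R^m$, with normal $w$, say. The function $\langle w,\Phi(x)\rangle$ does not depend on the coordinates in $J$. It takes strictly opposite signs at the ends of every edge that corresponds to an occupied face.

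By O'Neil's theorem [12], a hyperplane cuts at most $\lceil n/2\rceil\binom n{\lceil n/2\rceil}$ of the $n2^{n-1}$ edges of $Q_n$. This is a proportion $2^{1-n}\binom{n-1}{\lceil n/2\rceil-1}\le n^{-1/2}$. Averaging over $J$ gives (ii). ■

Thus, for affine constraints on $\Delta_d$, we have $\pi(G)\le2(3/4)^{m+1}$ whenever $d\ge2m+1$. If instead $s$ is fixed, then $\pi(G)=O(m^{-\lceil s/2\rceil})$.

## 3. Lower Bounds for Concave Constraints

The main results show that none of these estimates extends to concave constraints. The constraints in the examples are polynomials, concave on the whole space, so they satisfy the hypotheses of Theorem 1.

**Theorem 3.** *There are numbers $c_1,c_2,\dots$ with*
$$\inf_mc_m>0,\qquad\lim_{m\to\infty}c_m=1/e,$$
*and with the following property. Let $1\le m\le\dim K$, and suppose that the $m$-faces of the polytope $K$ are all simplices or all combinatorial cubes. Then there are concave polynomials $\Phi_1,\dots,\Phi_m$ such that $\pi(G)\ge c_m$.*

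In particular, consider the extreme points of (1) in $K=\Delta_d$ that need the full number $m+1$ of vertices of $K$. For all $d\ge m\ge1$, the largest possible number of such points lies between $c_m\binom{d+1}{m+1}$ and $\binom{d+1}{m+1}$.

**Theorem 4.** *Fix an integer $s\ge1$ and $\varepsilon>0$. For all sufficiently large $m$, and for $K=\Delta_{m+s}$ or $K=Q_{m+s}$, there are concave polynomials $\Phi_1,\dots,\Phi_m$ such that $\pi(G)\ge1-\varepsilon$.*

We first show how one more constraint carries extreme points from selected $k$-faces into $(k+1)$-faces. We then make the selections at random and prove that the losses do not accumulate over $m$ steps.

### 3.1. Adding One Constraint

**Lemma 2.** *Let $A$ be compact and convex, and let $Z$ be a finite set disjoint from $A$. There is a concave polynomial that is positive on $A$ and negative on $Z$.*

*Proof.* For $z\in Z$ take an affine function $h_z$ that is negative on $A$ and positive at $z$. For small $\delta>0$ we have $\sup_A|1+\delta h_z|<1<1+\delta h_z(z)$. Then $1-\sum_{z\in Z}(1+\delta h_z)^{2r}$ has the required properties for a large integer $r$. ■

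In the next lemma $K$ is any polytope, and $G_k$ is the set defined by the first $k$ constraints, with $G_0:=K$.

**Lemma 3.** *Let $k\ge0$, let $\Phi_1,\dots,\Phi_k$ be concave polynomials, and let $\mathcal R$ be any family of $k$-faces occupied by $G_k$. There is a concave polynomial $\Phi_{k+1}$ such that $G_{k+1}$ occupies every $(k+1)$-face having exactly one facet in $\mathcal R$.*

*Proof.* For $T\in\mathcal R$ let $p_T\in\operatorname{ri}T$ be a vertex of $\operatorname{co}G_k$. A face contains $p_T$ if and only if it contains $T$. So there is $\delta>0$ such that, for each $T\in\mathcal R$, every face not containing $T$ is at distance more than $\delta$ from $p_T$. Put
$$B_T:=\{x\in T\mid |x-p_T|\le\delta\},\qquad A:=\operatorname{co}\bigcup_{T\in\mathcal R}B_T .$$
The set $A$ is compact and convex.

Since $\operatorname{co}G_k$ is a polytope, some linear form $\ell_T$ attains its maximum over $G_k$ only at $p_T$. By compactness there is $\eta_T>0$ with
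$$\ell_T(x)\le\ell_T(p_T)-\eta_T\quad\text{for all }x\in G_k\text{ with }|x-p_T|\ge\delta.\tag{2}$$

Let $F$ be a $(k+1)$-face whose only facet in $\mathcal R$ is $T$. The sets $B_{T'}$ with $T'\ne T$ miss $F$. A convex combination of points of $K$ with positive weights lies in $F$ only if all these points do. Therefore
$$A\cap F=B_T.\tag{3}$$

By Lemma 1(iii), applied to $k$ constraints, there are points of $T$ arbitrarily near $p_T$ at which $\Phi_1,\dots,\Phi_k$ are all negative. Moving such a point slightly, we obtain
$$z_F\in G_k\cap\operatorname{ri}F\quad\text{with}\quad\ell_T(z_F)>\ell_T(p_T)-\eta_T.\tag{4}$$
By (3), $z_F\notin A$. Lemma 2 gives one concave polynomial $\Phi_{k+1}$ that is positive on $A$ and negative at all the points $z_F$.

Fix $F$ and $T$ as above. Then $z_F\in G_{k+1}$. A point $x\in G_{k+1}\cap\operatorname{rb}F$ lies either in $T\setminus B_T$ or in another facet of $F$. In both cases $|x-p_T|>\delta$, so $\ell_T(x)<\ell_T(z_F)$ by (2) and (4).

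Consequently, a vertex of $\operatorname{co}(G_{k+1}\cap F)$ that maximizes $\ell_T$ lies in $\operatorname{ri}F$. It is also a vertex of $\operatorname{co}G_{k+1}$, because $\operatorname{co}(G_{k+1}\cap F)=F\cap\operatorname{co}G_{k+1}$ is a face of that polytope. ■

### 3.2. A Random Selection of Faces

Fix one of the two types, simplex or cube. For $k\ge1$ let $n_k$ be the number of facets of a $k$-face of that type, so $n_k=k+1$ or $n_k=2k$. *Mark* the faces of $K$ independently, each $(k-1)$-face with probability
$$q_k:=\frac e{n_k+e}.$$
Define good and selected faces by induction on the dimension:

- every vertex is *good*;
- a face is *selected* if it is good and marked;
- a face of positive dimension is *good* if exactly one of its facets is selected.

Random thinning is a familiar way to isolate one element of a set (see, for instance, [15]). Here it must be repeated at every dimension, on dependent data.

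For a $k$-face $F$ of the fixed type, $k\ge1$, let $X(F)$ be the number of its good facets, and let $Y(F):=X(F)/n_k$. These variables depend only on the marks of the faces of $F$ of dimension at most $k-2$. Their laws do not depend on $F$ or $K$. We write $X_k$ and $Y_k$ for variables with these laws, and $\rho_k$ for the probability that $F$ is good.

Let $\mathcal A_k$ be the $\sigma$-field generated by the marks in dimensions at most $k-2$. Then
$$\mathbb P(F\text{ is good}\mid\mathcal A_k)=X(F)q_k(1-q_k)^{X(F)-1}=f_k(Y(F)),\tag{5}$$
where $f_k(y):=ey(1+e/n_k)^{-n_ky}$.

Put $f(y):=ey\exp(-ey)$. On $[0,1]$ we have $f_k\ge f$, and $f_k\to f$ uniformly. The function $f$ increases strictly up to its maximum $f(1/e)=1/e$ and then decreases. Moreover, $f(y)>y$ for $0<y<1/e$.

We use two standard inequalities for functions of finitely many independent random variables.

*Finner's inequality* [7]. If $Z_1,\dots,Z_n\ge0$ and each variable enters at most $r$ of the $Z_j$, then $\mathbb E\prod_jZ_j\le\prod_j(\mathbb EZ_j^r)^{1/r}$.

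*The Efron–Stein inequality* [13], in a special case. If $Z$ depends on $N$ Bernoulli variables of parameter $q$, and changing one of them changes $Z$ by at most $b$, then $\operatorname{Var}Z\le Nqb^2$.

**Lemma 4.** *We have $\rho_k>0$ for all $k\ge1$. Moreover, there is $\gamma>0$ such that $\mathbb P(Y_k\le\gamma)\to0$.*

*Proof.* Put $L_k:=\mathbb E\exp(-X_k/2)$. Both ends of an edge are good, so $L_1=1/e$.

*Step 1: a recursion for $L_k$.* Let $S$ be a $(k+1)$-face of the fixed type, $k\ge1$, and let $T$ run over its $n_{k+1}$ facets. Given $\mathcal A_k$, the event that $T$ is good depends only on the marks of the $(k-1)$-faces of $T$. Each $(k-1)$-face of $S$ lies in exactly two facets of $S$. Finner's inequality with $r=2$ and (5) give
$$\mathbb E\big[e^{-X(S)/2}\mid\mathcal A_k\big]\le\prod_T\big(1-(1-e^{-1})f_k(Y(T))\big)^{1/2}\le\prod_Te^{-g(Y(T))},\tag{6}$$
where $g(y):=\frac12(1-e^{-1})f(y)=\frac{e-1}2\,y\exp(-ey)$.

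We claim that
$$g(y)\ge\min\{y/2,\ 1/20\},\qquad0\le y\le1.$$
For $y\le1/10$ this follows from $(e-1)\exp(-e/10)>1$. On $[1/10,1]$ the minimum of $g$ is attained at an endpoint, and $g(1)>0.056$. This proves the claim.

Every face of $S$ lies in at most $k+1\le n_k$ facets of $S$. Take expectations in (6) and apply Finner's inequality again, now with $r=n_k$. We obtain
$$L_{k+1}\le M_k^{\,n_{k+1}/n_k},\qquad M_k:=\mathbb E\max\{e^{-X_k/2},\ e^{-n_k/20}\}.\tag{7}$$

*Step 2: $L_k$ stays away from $1$.* For $a,b\in[0,1]$ we have $1-\max\{a,b\}\ge(1-a)(1-b)$. Since $L_{k+1}\le M_k$, it follows that
$$1-L_{k+1}\ge(1-e^{-n_k/20})(1-L_k).$$
Therefore, for all $k$,
$$1-L_k\ge\sigma:=(1-e^{-1})\prod_{j\ge1}(1-e^{-n_j/20})>0.\tag{8}$$
In particular $\mathbb P(X_k>0)>0$, and (5) gives $\rho_k>0$.

*Step 3: $L_k$ decays exponentially.* Put
$$\lambda_k:=\min\{-n_k^{-1}\log L_k,\ 1/40\}.$$
Then
$$M_k\le L_k+e^{-n_k/20}\le e^{-\lambda_kn_k}\,(1+e^{-n_k/40}),$$
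and (7) yields
$$\lambda_{k+1}\ge\lambda_k-e^{-n_k/40}.$$

By (8), $\lambda_k\ge\min\{\sigma/n_k,1/40\}$. On the other hand, $\sum_{j\ge k}e^{-n_j/40}$ is exponentially small in $k$. So there is $k_0$ with
$$\gamma:=\lambda_{k_0}-\sum_{j\ge k_0}e^{-n_j/40}>0 .$$
For $k\ge k_0$ we get $\lambda_k\ge\gamma$, and hence $L_k\le e^{-\gamma n_k}$. By Markov's inequality,
$$\mathbb P(Y_k\le\gamma)\le e^{\gamma n_k/2}L_k\le e^{-\gamma n_k/2}.\qquad■$$

**Lemma 5.** *As $k\to\infty$, $Y_k\to1/e$ in probability and $\rho_k\to1/e$.*

*Proof.* Let $S$ and $T$ be as in the preceding proof. Given $\mathcal A_k$, the variable $X(S)$ depends on $n_{k+1}n_k/2$ marks of parameter $q_k\le e/n_k$. Changing one mark changes $X(S)$ by at most $2$. Hence
$$\operatorname{Var}(Y(S)\mid\mathcal A_k)\le2e/n_{k+1}.$$
Together with (5) and the uniform convergence of $f_k$, this shows that
$$Y(S)-\frac1{n_{k+1}}\sum_Tf(Y(T))\longrightarrow0\quad\text{in probability.}\tag{9}$$
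Since $f\le1/e$, we have $\mathbb P(Y_k>1/e+\delta)\to0$ for every $\delta>0$.

Let $a$ be the supremum of the numbers $t$ with $\mathbb P(Y_k<t)\to0$. By Lemma 4, $a>0$. Suppose that $a<1/e$. Then $f(a)>a$, so $f(t)>a$ for some $t\in(0,a)$. Choose $\delta>0$ such that $f\ge f(t)$ on $[t,1/e+\delta]$.

The expected proportion of facets $T$ with $Y(T)$ outside this interval tends to $0$. By (9), $\mathbb P(Y_{k+1}<t')\to0$ for every $t'<f(t)$. This contradicts the definition of $a$.

Thus $Y_k\to1/e$ in probability, and $\rho_k=\mathbb Ef_k(Y_k)\to f(1/e)=1/e$. ■

### 3.3. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Fix any outcome of the marks. All vertices of $K$ are occupied by $G_0$. Suppose that all good $k$-faces are occupied by $G_k$, and apply Lemma 3 to the family of selected $k$-faces. Then all good $(k+1)$-faces are occupied by $G_{k+1}$. After $m$ steps we have $m$ concave polynomials such that $G$ occupies every good $m$-face.

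The expected proportion of good $m$-faces is $\rho_m$, so some outcome gives $\pi(G)\ge\rho_m$. Let $c_m$ be the smaller of the values of $\rho_m$ for the two types. By Lemmas 4 and 5, $c_m>0$ and $c_m\to1/e$. Hence $\inf c_m>0$. ■

*Remark 1.* On the simplex the affine bound fails already for $m=2$. Mark vertices and edges with probability $1/2$ instead. A triangle has two good edges with probability $3/4$, and none otherwise, so it is good with probability $3/8$. Theorem 2 allows only $1/4+o(1)$ as $d\to\infty$.

For Theorem 4 we replace the last random selection by a more economical one. The *degree* of a vertex of a hypergraph is the number of edges containing it.

*Pippenger's theorem* [1, Theorem 4.7.1]. Given an integer $r\ge2$ and reals $\kappa\ge1$, $\alpha>0$, there are $\beta>0$ and $D_0$ with the following property. Let an $r$-uniform hypergraph have $n\ge D\ge D_0$ vertices, all of positive degree less than $\kappa D$. Suppose that all but at most $\beta n$ degrees lie in $[(1-\beta)D,(1+\beta)D]$, and that any two vertices lie in fewer than $\beta D$ common edges. Then the vertices can be covered by at most $(1+\alpha)n/r$ edges.

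*Proof of Theorem 4.* Put $D:=n_m/e$. By Lemma 5, $\mathbb E|X_m/D-1|\to0$. We can therefore fix, for each $m$, an outcome of the marks in which $X(F)=(1+o(1))D$ for all but a proportion $o(1)$ of the $m$-faces $F$. As above, choose $\Phi_1,\dots,\Phi_{m-1}$ so that $G_{m-1}$ occupies all good $(m-1)$-faces.

Form a hypergraph whose vertices are the $m$-faces $F$ with $X(F)>0$. Each good $(m-1)$-face gives one edge, consisting of the $s+1$ faces of dimension $m$ that contain it. The degree of $F$ is $X(F)\le n_m<3D$, and two vertices lie in at most one common edge. The number $n$ of vertices is $1-o(1)$ times the number of $m$-faces. The latter exceeds $n_m$, so $n\ge D$ for large $m$.

For large $m$, Pippenger's theorem applies with $r=s+1$, $\kappa=3$ and $\alpha=\varepsilon/2$. The resulting cover has at most $(1+\alpha)n$ incidences, so at least $(1-\alpha)n$ vertices are covered exactly once. Apply Lemma 3 to the family of $(m-1)$-faces in the cover. It gives $\Phi_m$ with $\pi(G)\ge(1-\varepsilon/2)(1-o(1))$. ■

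*Remark 2.* We do not determine the best proportion when $d$ is large compared with $m$. For large $m$ it lies between $1/e-o(1)$ and $1$. We also give no bound on the degrees of the polynomials, so the case of concave quadratic constraints is left open.

## 4. Application: Extremum Principles and Moment Problems

### 4.1. Concave Programs with Reverse Convex Constraints

Corollary 1 of [2] is an extremum principle for the problem
$$(P):\quad\text{minimize a concave function }\phi_0\text{ over }G .$$
Let $K$ be a polytope, $m\le\dim K$, $G\ne\emptyset$, and let $\phi_0$ be real-valued on $K$. Some vertex of $\operatorname{co}G$ is optimal, so by Lemma 1 it is enough to search the $m$-faces of $K$.

Call a family of $m$-faces *sufficient* for $G$ if its union contains an optimal solution of $(P)$ for every such $\phi_0$. The family may depend on the constraints in any way.

**Corollary 1.** *Let $K=\Delta_d$ or $K=Q_d$.*

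(i) *For fixed $m$ and $d\to\infty$, every feasible system of $m$ affine constraints has a sufficient family comprising a proportion at most $2^{-m}+o(1)$ of the $m$-faces of $\Delta_d$, or $O(d^{-1/2})$ of those of $Q_d$.*

(ii) *For all $1\le m\le d$, there is a feasible system of $m$ concave polynomial constraints for which every sufficient family comprises a proportion at least $c_m$ of the $m$-faces. This holds even if only linear objectives are admitted.*

*Proof.* For (i), take the occupied $m$-faces and, for each face of lower dimension, one $m$-face containing it. This family covers all vertices of $G$. The added faces form a proportion $O(1/d)$, and Theorem 2 bounds the others.

For (ii), take the constraints of Theorem 3. The vertex of $\operatorname{co}G$ in the relative interior of an occupied $m$-face is the unique solution for some linear objective. It lies in no other $m$-face, so every occupied $m$-face belongs to every sufficient family. ■

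### 4.2. Probability Measures

The same gap appears in infinite dimensions. Let $U:=[0,1]$, let $K:=\mathcal M_1^+(U)$ be the set of probability measures on $U$ with the narrow topology, and let $\epsilon_u$ be the Dirac measure at $u$. For $G$ as in (1), let $\Omega(G)$ be the set of tuples $(u_0,\dots,u_m)$ of distinct points such that some extreme point of $G$ has support $\{u_0,\dots,u_m\}$.

Part (i) below is essentially the bound of Wagner and Welzl [16] and is included for comparison.

**Theorem 5.** *Let $m\ge1$.*

(i) *If $\Phi_i(\mu)=\int g_i\,d\mu$ with $g_i$ continuous, then $\Omega(G)$ has Lebesgue measure at most $2^{-m}$.*

(ii) *For every $\varepsilon>0$ there are continuous concave $\Phi_1,\dots,\Phi_m$, satisfying the hypotheses of Theorem 1, such that $\Omega(G)$ contains an open set of measure at least $c_m-\varepsilon$. Each tuple in this open set is the support of the unique minimizer over $G$ of $\mu\mapsto\int h\,d\mu$, for some continuous $h$.*

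*Proof.* (i) Put $g:=(g_1,\dots,g_m)$. The measures carried by a finite set form a simplex that is a face of $K$. By the proof of Lemma 1, a tuple lies in $\Omega(G)$ exactly when $0$ is interior to $\operatorname{co}\{g(u_0),\dots,g(u_m)\}$. So $\Omega(G)$ is open in $U^{m+1}$.

Choose $d+1$ independent uniform points of $U$. The measure of $\Omega(G)$ equals the expected proportion of occupied $m$-faces in the simplex spanned by their Dirac measures. Apply Theorem 2(i) and let $d\to\infty$.

(ii) Let $N>m$ and $0<\delta<1$. Take open intervals $J_1,\dots,J_N\subset U$ of length $(1-\delta)/N$ with disjoint closures. Let $\chi=(\chi_1,\dots,\chi_N)$ be a continuous partition of unity with $\chi_j=1$ on $J_j$. Then $\Lambda\mu:=\int\chi\,d\mu$ is a continuous linear map that sends $K$ onto the standard simplex $\Delta_{N-1}\subset\mathbb R^N$.

Let $\Psi_1,\dots,\Psi_m$ be the polynomials given by Theorem 3 for this simplex, and let $G'$ be their feasible set. Put $\Phi_i:=\Psi_i\circ\Lambda$. These functions are continuous and concave, and the gradients of $\Psi_i$ provide subgradients of $-\Phi_i$ at every point.

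Let $p$ be a vertex of $\operatorname{co}G'$ whose support $S$ has $m+1$ elements, and let $\ell$ be a linear form minimized over $G'$ only at $p$. Choose any points $u_j\in J_j$, $j\in S$, and put
$$h(u):=\ell(\chi(u))+\min_{j\in S}|u-u_j| .$$
For $\mu\in G$ we have $\int h\,d\mu\ge\ell(\Lambda\mu)\ge\ell(p)$. Equality holds throughout if and only if $\mu$ is carried by the $u_j$ and $\Lambda\mu=p$, that is, $\mu=\sum_{j\in S}p_j\epsilon_{u_j}$. This measure is the unique minimizer of a linear functional over $G$, and hence an extreme point of $G$.

The tuples obtained in this way, in any order, form an open set of measure at least
$$c_m\binom N{m+1}(m+1)!\,\Big(\frac{1-\delta}N\Big)^{m+1}.$$
This exceeds $c_m-\varepsilon$ for small $\delta$ and large $N$. ■
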